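\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\mps}{\mathsf{MPS}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\re}{Re}

\title{The Time Complexity of Proper Agnostic Learning\\ of Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a fixed-parameter algorithm for proper agnostic learning of matrix product states, and a conditional lower bound that matches its exponent up to logarithmic factors. From polynomially many copies of an arbitrary state of $n$ qudits of dimension $d$, the algorithm finds a state of bond dimension $D$ whose fidelity is within $\eps$ of the best possible. It runs in time $2^{\widetilde O(D^2/\eps^2)}\poly(n,d)$, where the previous bound was $(n\sqrt D/\eps)^{O(D^2/\eps^2+dD^2)}$. The algorithm keeps a short list of candidate tensors for each dyadic interval of the chain, and charges the error to a loss of quantum relative entropy that sums to a logarithm over the whole chain. Under the quantum exponential time hypothesis, we show that time $2^{\widetilde\Omega(D^2/\eps^2)}$ is necessary even for pure inputs. This holds for every fixed $D\ge3$, and also when $D$ grows as a small power of $1/\eps$.
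\end{abstract}

\section{Introduction}

A matrix product state (MPS) of bond dimension $D$ describes a chain of $n$ qudits of dimension $d$ with about $ndD^2$ parameters. States prepared in an experiment are rarely of exactly this form, so one would like to find the best such description of an arbitrary state $\rho$. In \emph{proper agnostic learning}, one receives copies of $\rho$ and must output a bond-$D$ MPS $\psi$ whose score $\langle\psi|\rho|\psi\rangle$ is within $\eps$ of the largest score of any bond-$D$ MPS.

Cedillo Vayson de Pradenne and Cotler~\cite{CC26} recently solved this problem with polynomially many copies. Their runtime contains the factor
\begin{equation}\label{eq:old}
\bigl(Cn\sqrt D/\eps\bigr)^{O(D^2/\eps^2+dD^2)},
\end{equation}
a polynomial in $n$ whose degree grows with every other parameter, and they ask for this dependence to be improved. For product states, which are the case $D=1$, Bao, Helsen and Nguyen~\cite{BHN26} then obtained time $2^{\widetilde O(\eps^{-8})}\poly(n,d)$. In the other direction, a runtime polynomial in both $n$ and $1/\eps$ would give $\mathsf{NP}\subseteq\mathsf{BQP}$~\cite{BBK25}.

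We show that, for every bond dimension, time
\begin{equation}
(D/\eps)^{O(D^2/\eps^2)}\poly(n,d)
\end{equation}
suffices, with the same copies as in~\cite{CC26}. The degree in $n$ is now an absolute constant, and the local dimension has left the exponent. For $D=1$ this lowers the exponent of~\cite{BHN26} from $\widetilde O(\eps^{-8})$ to $\widetilde O(\eps^{-2})$. We also show that, under the quantum exponential time hypothesis, neither of the two squares in $D^2/\eps^2$ can be lowered.

The base $n$ in \eqref{eq:old} comes from a dynamic program that rounds a matrix with $O(D^2/\eps^2)$ entries at each of $n$ cuts. The errors add, so each rounding needs precision $\eps/n$. We instead merge intervals along a binary tree, and arrange that the error on an interval is a small \emph{fraction} of a budget for that interval. The budget has two parts. One is the weight that the candidate loses inside the interval. The other is the relative entropy that the target's transfer channel destroys there. Both nearly telescope along the chain, so a relative precision that is inverse polylogarithmic in $n$ is enough.

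For the lower bound we construct a state with many equally good bond-$D$ approximations. Each of about $\eps^{-2}$ blocks can independently choose a reflection of dimension $\Theta(D)$, and a reflection can store $\Theta(D^2)$ bits. A perturbation then breaks the tie according to a constraint satisfaction problem on these bits, and changes the score by about $\eps$. The main ingredient is a three-site state whose optimal approximations are indexed by reflections and are stable with constants independent of the dimension.

We use the reduction to pure targets and the compression theorem of~\cite{CC26} as they stand. The new parts are the classical optimizer and the lower bound. The former builds on the resolvent approach to the data processing inequality~\cite{Kos86,Pet03,CV17}, and the latter on short probabilistically checkable proofs~\cite{BS08,Din07}. Appendix~\ref{app:related} gives a fuller comparison.

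\section{Results}

\subsection{Problem formulation and main results}

Let $\mps_D$ be the set of unit vectors in $(\C^d)^{\otimes n}$ with Schmidt rank at most $D$ across each of the $n-1$ cuts of the chain, and put
\[
\opt_D(\rho):=\max_{\psi\in\mps_D}\langle\psi|\rho|\psi\rangle,
\qquad
\|u\|_{\mathrm{MPS}(D)}:=\max_{\psi\in\mps_D}|\langle\psi|u\rangle|.
\]
We write $\|\cdot\|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|_\infty$ for the operator norm. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Logarithms are natural, and $n\ge3$.

\begin{theorem}[Fixed-parameter proper agnostic learning]\label{thm:upper}
For all $n,d,D$ and all $\eps,\delta\in(0,1/4)$, a quantum algorithm given $\poly(n,d,D,1/\eps,\log(1/\delta))$ copies of any state $\rho$ on $(\C^d)^{\otimes n}$ finds $\widehat\psi\in\mps_D$ with
\[
\langle\widehat\psi|\rho|\widehat\psi\rangle\ge\opt_D(\rho)-\eps,
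\]
except with probability $\delta$. Its runtime is $(D/\eps)^{O(D^2/\eps^2)}\poly(n,d,\log(1/\delta))$, where the degree of the polynomial is a universal constant.
\end{theorem}

The \emph{quantum exponential time hypothesis} (quantum ETH) states that, for some $c>0$, no bounded-error quantum algorithm decides the satisfiability of 3CNF formulas with $N$ clauses in time $O(2^{cN})$. By the sparsification lemma~\cite{IPZ01}, counting variables instead of clauses gives the same hypothesis.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Assume the quantum ETH. There are constants $c,C>0$ such that no quantum algorithm achieves the score guarantee of Theorem~\ref{thm:upper}, with $\delta=1/10$, in time
\[
2^{D^2\eps^{-2}/\log^C(1/\eps)}\poly(n,d).
\]
This remains true when $\rho$ is pure, $d=O(D)$, and either $D\ge3$ is any fixed integer or $D=\eps^{-\alpha}$ for any fixed $\alpha\in(0,c]$.
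\end{theorem}

In particular, for $\beta>0$, the exponent can be neither $f(D)/\eps^{2-\beta}$ for any function $f$, nor $O(D^{2-\beta}/\eps^2)$.

\subsection{From learning to a bounded-bond target}

We import two results. An \emph{$\eta$-optimizer} for a vector $u$ is a state $\psi\in\mps_D$ with $|\langle u|\psi\rangle|^2\ge\|u\|_{\mathrm{MPS}(D)}^2-\eta$.

\begin{fact}[{\cite[Sections 2.2, 2.3 and 2.5]{CC26}}]\label{fact:cc}
\leavevmode
\begin{enumerate}
\item[(i)] With $\poly(n,d,D,1/\eps,\log(1/\delta))$ copies and time, the learning task of Theorem~\ref{thm:upper} reduces to computing $\Theta(\eps)$-optimizers for $(1/\eps)^{O(1/\eps)}$ explicit normalized MPSs of bond dimension $\poly(n,d,D,1/\eps)$, with polynomial overhead for each.
\item[(ii)] From an explicit normalized MPS $u$ and an integer $K$, one can compute in polynomial time an MPS $\widetilde u$ of bond dimension at most $K$ with $\|\widetilde u\|\le1$ and $\|u-\widetilde u\|_{\mathrm{MPS}(D)}\le\sqrt{D/(K+1)}$.
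\end{enumerate}
\end{fact}

Our algorithmic contribution is the following optimizer.

\begin{theorem}[Optimization against a bounded-bond target]\label{thm:optimizer}
Let $v$ be an explicit normalized MPS of bond dimension at most $K$, where $K\ge D$, and let $\eta\in(0,1/2)$. An $\eta$-optimizer for $v$ can be computed deterministically in time
\[
\bigl(K\log n/\eta\bigr)^{O(KD)}\poly(n,d).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u$ be a target from Fact~\ref{fact:cc}(i), with required error $\eta=\Theta(\eps)$. Compress it with $K=\lceil64D/\eta^2\rceil$. This changes each squared overlap with $\mps_D$ by at most $\eta/4$. Hence an $(\eta/2)$-optimizer for $\widetilde u/\|\widetilde u\|$ is an $\eta$-optimizer for $u$. If $\|\widetilde u\|^2\le\eta/2$, any product state will do. Apply Theorem~\ref{thm:optimizer}, and use $(\log n)^k\le k!\,n$ with $k=O(D^2/\eps^2)$.
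\end{proof}

\subsection{Short lists for intervals}

Write the target in sequential isometric form. An interval $I$ then defines a tensor $W_I$ and a channel $\E_I$ on $K\times K$ matrices. The part of a candidate to the left of $I$ enters the objective only through a $K\times D$ environment $Y$. For a reference state $\sigma$ that depends only on the target, consider the \emph{entropy defect}
\begin{equation}\label{eq:defect}
\Delta_I(G):=S(G\|\sigma)-S\bigl(\E_I(G)\,\|\,\E_I(\sigma)\bigr),
\qquad S(G\|\sigma):=\tr G(\log G-\log\sigma).
\end{equation}

We prove that if two environments $Y,Y'$ have small defects and roughly the same spectral data, then $W_IY$ and $W_IY'$ agree to high accuracy after a small change of basis at the two ends of $I$. A coarse net of environments therefore gives a fine net of the problems that can arise on $I$. We keep one solution to each of these problems, assembled from the lists for the two halves of $I$.

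Restricting a candidate to the list for $I$ lowers its score by
\[
O(\kappa)\bigl(\ell_I+\Delta_I(YY^\dagger)+1/n\bigr),
\]
where $\ell_I$ is the weight lost inside $I$ and $\kappa$ controls the resolution of the nets. Over any partition of the chain into intervals,
\[
\sum_I\ell_I\le1,\qquad\sum_I\Delta_I\le1+\log(nK).
\]
The tree has $O(\log n)$ levels, so $\kappa\approx\eta/\log^2(nK)$ suffices. Appendix~\ref{app:upper} proves these statements and Theorem~\ref{thm:optimizer}.

\subsection{Hard instances}

The lower bound rests on the following reduction, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Reduction from satisfiability]\label{thm:reduction}
There are constants $c,C>0$ and a randomized polynomial-time algorithm with the following behavior. Its input is a 3CNF formula with $N$ clauses, where $N$ is sufficiently large, and an integer $3\le D\le N^c$. Its output is a number $t$ and a unit vector $v$ with $\poly(N)$ nonzero amplitudes, on $\poly(N)$ qudits of dimension $O(D)$. If the formula is satisfiable, then $\|v\|_{\mathrm{MPS}(D)}^2\ge t$ with probability at least $9/10$. Otherwise,
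\[
\|v\|_{\mathrm{MPS}(D)}^2\le t-\frac{2D}{\sqrt N\log^CN}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c,C$ be as in Theorem~\ref{thm:reduction}, with $c<1/4$. In either regime, and for every large $N$, we can choose admissible $D\le N^c$ and $\eps$ with
\[
\sqrt N\log^CN\le D/\eps\le2\sqrt N\log^CN.
\]
Copies of the sparse vector $v$ can be prepared in time $\poly(N)$ with error $2^{-N}$. Run the learner on them and evaluate the score of its output classically. For a satisfiable formula the score is at least $t-\eps$ with probability at least $4/5-o(1)$. Otherwise it is at most $t-2\eps$. Since $\log(1/\eps)=\Theta(\log N)$, a learner with exponent $D^2\eps^{-2}/\log^{2C+1}(1/\eps)$ would decide satisfiability in time $2^{O(N/\log N)}$.
\end{proof}

\section{Discussion}

After compression, an environment has $KD=O(D^2/\eps^2)$ entries. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that this count governs the complexity of the problem: a search of this dimension is enough however long the chain is, and under the quantum ETH its cost cannot be avoided. Since only the classical optimizer has changed, the speedup carries over to the corollaries of~\cite{CC26} on estimating $\opt_D(\rho)$ for several bond dimensions and on matrix product operators.

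The lower bound does not cover $D\le2$, or $D$ large compared with $1/\eps$, and its instances have local dimension $\Theta(D)$. We have not optimized the polynomial in $n$ and $d$, and the optimizer calls on real algebraic geometry, so it is not meant for practical use. The entropy budget uses the linear order of the sites. Extending it to tree tensor networks remains open.

\appendix

\section{Related work}\label{app:related}

Tomography of states that are exactly MPSs goes back to~\cite{CPF10}. Bakshi et al.~\cite{BBK25} gave a proper agnostic learner for product states with runtime $n^{\poly(1/\eps)}$, and an improper one for MPSs. Improper learning was extended to other networks in~\cite{CMS26}. The closest work to ours is~\cite{CC26}, whose dynamic program is related to those of~\cite{AAI10,SC10}. We keep its cross environments and replace its search.

Two later papers treat product states. Bao, Helsen and Nguyen~\cite{BHN26} use random colorings and cloning, and both their time and their copy bounds contain the factor $2^{\widetilde O(\eps^{-8})}$. Bernasconi and Malavolta~\cite{BM26} optimize over product states in time polynomial in $n$ and $d$, with a degree depending on the accuracy.

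Merging and pruning summaries along a binary tree is a standard device for coresets~\cite{AHV04}, and it appears in algorithms for gapped spin chains~\cite{ALVV17}. There is no gap here, and the entropy budget is what keeps the pruning errors from accumulating. Lemma~\ref{lem:integral} is a form of the variational and resolvent arguments of Kosaki~\cite{Kos86} and Petz~\cite{Pet03}; see~\cite{CV17,Yan26} for stability estimates and exact remainders obtained by related methods. We use it to compare two low-rank states with each other, although each defect is measured against the reference.

For hardness, \cite{BBK25} proves that the best product fidelity is $\mathsf{NP}$-hard to estimate to inverse polynomial accuracy. For rank-one approximation of tensors with relative error $\eps$, a bound $2^{\Omega(\eps^{-1/4})}$ holds under ETH~\cite{SWZ19}, and a bound $2^{\Omega(1/\eps)}$ holds under a separate conjecture~\cite{MWZ24}. Giving a constraint system a regular layout by routing is an idea from the literature on probabilistically checkable proofs~\cite{PS94}.

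\section{Proper Optimization against a Bounded-Bond Target}\label{app:upper}

\subsection{Setup}

We use the following result, together with bisection, to minimize polynomials to a prescribed additive error.

\begin{fact}[\cite{Ren92,BPR96}]\label{fact:real}
Consider $p$ polynomial equations and inequalities of degree at most $q\ge2$ in $k$ real variables, with rational coefficients of bit length at most $B$. One can decide whether they have a common solution, and if so approximate one to within $2^{-B'}$, in time $(pq)^{O(k)}\poly(B,B')$.
\end{fact}

A \emph{tensor} on an interval is a family $T=(T^s)$ of matrices of one size, indexed by the basis strings $s$ of the interval. We set $\|T\|^2=\sum_s\|T^s\|^2$ and $gTM=(gT^sM)$ for matrices $g,M$. If $T'$ and $T''$ lie on consecutive intervals, with $T'$ on the left, then $T''T'=(T''^{s''}T'^{s'})$. A \emph{chain} is a product of single-site tensors with $D\times D$ matrices. Every matrix entry of a chain is an MPS of bond dimension at most $D$.

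Add one-dimensional sites so that $n$ is a power of two. The sequential isometric form, padded to dimension $K$, gives tensors $W_i$ with $K\times K$ matrices such that $\sum_sW_i^{s\dagger}W_i^s=I$ and $v$ is the $(1,1)$ entry of $W_n\cdots W_1$. For an interval $I$, let $W_I$ be the product of its tensors and let $\E_I(G)=\sum_sW_I^sGW_I^{s\dagger}$.

We first make these channels strictly positive. Multiply each $W_i^s$ by $\sqrt{1-\gamma'}$, and give each site $K^2$ new basis states with matrices $\sqrt{\gamma'/K}\,|a\rangle\langle b|$. This moves $v$ by at most $\sqrt{n\gamma'}$ and keeps $\|v\|\le1$. Take $\gamma'=c\eta^2/n$, and then round each $W_i$ to a nearby isometry with rational entries, using the Cayley transform. It is enough to find an $(\eta/2)$-optimizer for the new $v$. Indeed, projecting a candidate back to the original local spaces preserves its overlap with the original target and increases neither its norm nor its bond dimension. We now have
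\[
\E_I(G)\succeq\gamma\tr(G)I\quad\text{for all }G\succeq0,\qquad\gamma=\Theta\bigl(\eta^2/(nK)\bigr).
\]
Let $\sigma_0=I/K$ and $\sigma_i=\E_{\{i\}}(\sigma_{i-1})$, so that $\sigma_i\succeq\gamma I$. For an interval starting at site $i$, define $\Delta_I$ by \eqref{eq:defect} with $\sigma=\sigma_{i-1}$. Finally, put $L:=1+\log(nK)$.

\subsection{The entropy defect}

In this subsection and the next we fix $I$ and drop it from the notation. For nonzero $G\succeq0$, take decompositions $G=\sum_{j=1}^K\alpha_jP_j$ and $\E(G)=\sum_{a=1}^K\widetilde\alpha_a\widetilde P_a$ into orthogonal rank-one projectors. All $\widetilde\alpha_a$ are positive. For $r>0$, define
\[
F_r(G):=\sum_{a,j}\frac{\alpha_j}{\alpha_j+r\widetilde\alpha_a}\,\widetilde P_aWP_j,
\qquad R_r(G):=F_r(G)-F_r(\sigma).
\]

\begin{lemma}\label{lem:integral}
For nonzero $G\succeq0$,
\begin{equation}\label{eq:integral}
\Delta(G)=\int_0^\infty\Bigl(\|R_r(G)G^{1/2}\|^2+r\|\E(G)^{1/2}R_r(G)\|^2\Bigr)\frac{dr}r.
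\end{equation}
Moreover, $\Delta(G+\Lambda)\le\Delta(G)+\tr(\Lambda)\log(1/\gamma)$ for all $G,\Lambda\succeq0$.
\end{lemma}

\begin{proof}
The function
\[
q_r(G,F):=\|(W-F)G^{1/2}\|^2+r\|\E(G)^{1/2}F\|^2
\]
is linear in $G$ and quadratic in the tensor $F$. Minimizing separately over each block $\widetilde P_aFP_j$ shows that the unique minimizer is $F_r(G)$, with value
\[
m_r(G)=\sum_{a,j}\frac{r\alpha_j\widetilde\alpha_a}{\alpha_j+r\widetilde\alpha_a}\|\widetilde P_aWP_j\|^2.
\]
The bracket in \eqref{eq:integral} is therefore $q_r(G,F_r(\sigma))-m_r(G)$. The numbers $\alpha_j\|\widetilde P_aWP_j\|^2$ have marginals $\alpha_j$ and $\widetilde\alpha_a$, and $\int_0^\infty\bigl(\frac y{x+ry}-\frac1{1+r}\bigr)dr=\log(y/x)$. Hence
\begin{equation}\label{eq:entropy}
\int_0^\infty\Bigl(m_r(G)-\frac{r\tr G}{1+r}\Bigr)\frac{dr}r=\tr\E(G)\log\E(G)-\tr G\log G.
\end{equation}
Apply \eqref{eq:entropy} to $\sigma+xG$ and differentiate at $x=0^+$. The function $m_r$ is a minimum of linear functions, with a unique minimizer that varies continuously near $\sigma$. Its difference quotients therefore increase to $q_r(G,F_r(\sigma))$ as $x\downarrow0$. Monotone convergence gives
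\[
\int_0^\infty\Bigl(q_r(G,F_r(\sigma))-\frac{r\tr G}{1+r}\Bigr)\frac{dr}r=\tr\E(G)\log\E(\sigma)-\tr G\log\sigma.
\]
Subtracting \eqref{eq:entropy} proves \eqref{eq:integral}.

Since $m_r$ is superadditive and homogeneous, $\Delta$ is subadditive and homogeneous. For a state $\Lambda$ we have $\Delta(\Lambda)\le S(\Lambda\|\sigma)\le\log(1/\gamma)$. This gives the last claim.
\end{proof}

Now take a second nonzero matrix $G'=Y'Y'^\dagger=\sum_b\beta_bQ_b$, with $\E(G')=\sum_b\widetilde\beta_b\widetilde Q_b$. For $t>0$, define
\[
h_t:=\sum_{j,b:\,\beta_b>0}\frac{\alpha_j}{\alpha_j+t\beta_b}P_jQ_b,
\qquad
\widetilde h_t:=\sum_{a,b}\frac{\widetilde\alpha_a}{\widetilde\alpha_a+t\widetilde\beta_b}\widetilde P_a\widetilde Q_b.
\]

\begin{lemma}\label{lem:intertwine}
For some $t\in[1,3]$, $\ \|(\widetilde h_tW-Wh_t)Y'\|^2\le2\Delta(G)+2\Delta(G')$.
\end{lemma}

\begin{proof}
Fix $a$ and $b$ with $\beta_b>0$, and put $r=t\beta_b/\widetilde\alpha_a$. Comparing coefficients shows that
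\[
\widetilde P_a\widetilde h_tWQ_b=\widetilde P_aF_r(G')Q_b,\qquad
\widetilde P_aWh_tQ_b=\widetilde P_aF_r(G)Q_b.
\]
Their difference is $\widetilde P_a(R_r(G')-R_r(G))Q_b$. For $t\ge1$ we have $\beta_b\le r\widetilde\alpha_a$, so
\[
\|(\widetilde h_tW-Wh_t)Y'\|^2\le2\sum_{a,b:\,\beta_b>0}\Bigl(\beta_b\|\widetilde P_aR_r(G')Q_b\|^2+r\widetilde\alpha_a\|\widetilde P_aR_r(G)Q_b\|^2\Bigr),
\]
where $r$ depends on $a,b,t$. Integrate over $[1,3]$ against $dt/t$, a measure of mass at least one. In each term substitute $dt/t=dr/r$ and extend the range to $(0,\infty)$. Summing over $a,b$ and using \eqref{eq:integral} bounds the integral by $2\Delta(G')+2\Delta(G)$.
\end{proof}

\subsection{Covering the environments}

For $G\succeq0$, let $\tail(G)$ be the sum of all but its $D$ largest eigenvalues.

\begin{lemma}\label{lem:cover}
Let $\theta\in(0,1/2)$. In time $(KL/(\theta\eta))^{O(KD)}\poly(n,d)$ one can construct a set $\mathcal X_I$ of $(KL/(\theta\eta))^{O(KD)}$ explicit tensors on $I$ with the following property. For every $Y\in\C^{K\times D}$ with $\|Y\|\le1$, there are $x\in\mathcal X_I$ and square matrices $g,M$ such that $\|g-I\|_\infty\le\theta$, $\ \|M^{\pm1}\|_\infty\le1+\theta$, and
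\[
\|WY-gxM\|\le\theta\lambda,\qquad\lambda^2:=\Delta(YY^\dagger)+\tail\bigl(\E(YY^\dagger)\bigr)+\frac1n.
\]
\end{lemma}

\begin{proof}
Put $\theta_0=c\theta/(DL)$ and $\mu=\theta_0^2\gamma/(nD)$.

\emph{Frames and cells.} A \emph{frame} is a tuple $(u_a,\alpha_a,\widetilde u_a,\widetilde\alpha_a)_{a\le D}$ in which $(u_a)$ and $(\widetilde u_a)$ are orthonormal families in $\C^K$, and
\[
\alpha_a\ge\mu,\qquad\sum_a\alpha_a\le2,\qquad
\E(G)\widetilde u_a=\widetilde\alpha_a\widetilde u_a\quad\text{for }G:=\sum_a\alpha_a|u_a\rangle\langle u_a|.
\]
Its \emph{matrix} has columns $\sqrt{\alpha_a}\,u_a$. Its \emph{residue} $\omega:=\sum_a(\alpha_a-\widetilde\alpha_a)$ is the sum of the other $K-D$ eigenvalues of $\E(G)$. Its \emph{cost} is $\Delta(G)+\omega+1/n$.

A \emph{cell} confines each of the $2D$ vectors to a ball of radius $\theta_0$, and each of the $2D$ numbers to an interval whose endpoints have ratio $1+\theta_0$. The numbers lie in $[\gamma\mu,2]$, so $(KL/(\theta\eta))^{O(KD)}$ cells cover all frames.

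\emph{Representatives.} In each nonempty cell we find a frame whose cost is at most $3L$ times that of any frame in the cell. Let $H$ be the sum of $-x\log x$ over the other $K-D$ eigenvalues $x$ of $\E(G)$. For $0<x\le2$ we have $-x\le-x\log x\le x\log(nK)+1/(nK)$, so $-\omega\le H\le(L-1)\omega+1/n$. Thus $\Delta(G)-H+L\omega+2/n$ lies between the cost and $2L$ times the cost. It equals
\[
\sum_{a\le D}(\alpha_a\log\alpha_a-\widetilde\alpha_a\log\widetilde\alpha_a)-\tr G\log\sigma+\tr\E(G)\log\E(\sigma)+L\omega+\frac2n.
\]
On a cell, each scalar logarithm can be replaced by a Taylor polynomial of degree $O(\log n)$, with total error at most $1/(4n)$. The frames in a cell are defined by $O(KD)$ constraints of degree at most three in $O(KD)$ real variables. Fact~\ref{fact:real} therefore minimizes this expression to within $1/n$ in the stated time.

\emph{The set $\mathcal X_I$.} Let $(u_a',\beta_a,\widetilde u_a',\widetilde\beta_a)$ be a representative, let $Y'$ be its matrix, and let $U$ have columns $\widetilde u_1',\dots,\widetilde u_D'$. The space
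\[
\mathcal V:=\{WX_1-X_2U^\dagger WY':X_1,X_2\in\C^{K\times D}\}
\]
has dimension at most $2KD$. For each of the radii $r=2^j/\sqrt n\le20$ with $j\ge0$, take a $\theta_0r$-net of the ball of radius $r$ in $\mathcal V$. Put $WY'+\widehat\xi$ into $\mathcal X_I$ for every net point $\widehat\xi$ and every representative.

\emph{Correctness.} Multiply $Y$ on the right by a unitary, which can be absorbed into $M$, so that its columns are $\sqrt{\alpha_a}\,u_a$ with $(u_a)$ orthonormal. Increase every $\alpha_a$ by $\mu$. This moves $WY$ by at most $\sqrt{D\mu}\le\theta_0\lambda$. Together with the top $D$ eigenpairs of $\E(YY^\dagger)$, the new $Y$ forms a frame, and its cost is at most $3\lambda^2$ by Lemma~\ref{lem:integral}. Let $Y'$ represent a cell containing it. The cost of $Y'$ is at most $9L\lambda^2$.

Take $t$ from Lemma~\ref{lem:intertwine}. The range of $h_t$ lies in that of $Y$, so $(1+t)h_tY'=YM_1$, where
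\[
(M_1)_{ab}=\frac{(1+t)\sqrt{\alpha_a\beta_b}}{\alpha_a+t\beta_b}\langle u_a|u_b'\rangle.
\]
The fraction is at most $2$, and it is $1+O(\theta_0)$ when $a=b$. The inner product is $\delta_{ab}+O(\theta_0)$. Hence $\|M_1-I\|_\infty=O(D\theta_0)$.

Next let $g_1=(1+t)\widetilde h_t$, and extend both families $(\widetilde u_a)$ and $(\widetilde u_b')$ to eigenbases. Then
\[
\langle\widetilde u_a|(g_1-I)|\widetilde u_b'\rangle=\frac{t(\widetilde\alpha_a-\widetilde\beta_b)}{\widetilde\alpha_a+t\widetilde\beta_b}\langle\widetilde u_a|\widetilde u_b'\rangle.
\]
The fraction has modulus at most $3$, so $\|(g_1-I)\widetilde u_b'\|\le3$ for every $b$. For $b\le D$ this norm is $O(\theta_0)$, because the fraction is $O(\theta_0)$ at $a=b$ and $\|\widetilde u_b'-\widetilde u_b\|\le2\theta_0$. So $g:=I+(g_1-I)UU^\dagger$ satisfies $\|g-I\|_\infty=O(D\theta_0)$ and
\[
\|(g_1-g)WY'\|^2=\sum_{b>D}\widetilde\beta_b\|(g_1-I)\widetilde u_b'\|^2=O(L\lambda^2).
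\]
By this bound and Lemma~\ref{lem:intertwine}, the tensor $\xi:=WYM_1-gWY'$ has norm $O(\sqrt L\lambda)$. It also has norm at most $10$, and it lies in $\mathcal V$, with $X_1=YM_1-Y'$ and $X_2=(g_1-I)U$. Choose a net point $\widehat\xi$ within $O(\theta_0\sqrt L\lambda)$ of $\xi$, and let $x=WY'+\widehat\xi$. Then
\[
\|WYM_1-gx\|=\|\xi-g\widehat\xi\|=O(D\theta_0\sqrt L\lambda).
\]
Taking $M=M_1^{-1}$ and $c$ small proves the bound. The matrices $X_1,X_2$ used here have norm $O(1)$, so the bound survives if $Y'$, $U$ and the net points are computed only to accuracy $\theta_0/\sqrt n$.
\end{proof}

\subsection{The algorithm and its analysis}

Set $\kappa=c\eta/L^2$ and $\theta=\kappa^2$. Let $\mathcal Z$ be a $\theta$-net, in operator norm, of the $D\times K$ contractions. For such a contraction $Z$ and a tensor $e$ with $K\times D$ matrices, write
\[
\|e\|_Z^2:=\|Ze\|^2+\kappa\|e\|^2.
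\]
We process the dyadic intervals $I$ from shortest to longest, as follows.
\begin{enumerate}
\item If $I$ is one site, let $\mathcal R_I$ be the set of all chains on $I$. If $I$ has halves $I'$ and $I''$, let $\mathcal R_I:=\mathcal F_{I''}\mathcal F_{I'}$.
\item For each $x\in\mathcal X_I$ and $Z\in\mathcal Z$, find $N\in\C^{K\times D}$ and $T\in\mathcal R_I$ for which $\|x-NT\|_Z^2$ is within $\kappa^2/n$ of its infimum. Store $T$ in a list $\mathcal S_I$.
\item Let $\mathcal F_I:=\{M'TM:T\in\mathcal S_I,\ M,M'\in\C^{D\times D}\}$.
\end{enumerate}
Both $\mathcal R_I$ and $\mathcal F_I$ are closed under multiplication by matrices on either side.

\begin{lemma}\label{lem:replace}
Let $\|Y\|\le1$ and $\|Z\|_\infty\le1$. Suppose $W_IY=NA+e$ with $N\in\C^{K\times D}$ and $A\in\mathcal R_I$. Then some $T'\in\mathcal F_I$ satisfies
\[
\|ZW_IY-T'\|^2\le\|Ze\|^2+C\kappa\bar\lambda^2,\qquad\bar\lambda^2:=\|e\|^2+\Delta_I(YY^\dagger)+\frac1n.
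\]
\end{lemma}

\begin{proof}
The Eckart--Young theorem gives $\tail(\E_I(YY^\dagger))\le\|e\|^2$. So Lemma~\ref{lem:cover} gives $W_IY=gxM+e'$ with $\|e'\|\le\theta\bar\lambda$. Choose $Z'\in\mathcal Z$ within $\theta$ of $Z$. Because $\|\cdot\|\le\kappa^{-1/2}\|\cdot\|_Z$, each of the following increases the weighted norm by a factor of at most $1+O(\kappa)$: multiplying by $g^{\pm1}$ on the left, multiplying by $M^{\pm1}$ on the right, and exchanging $Z$ with $Z'$. Now
\[
x-(g^{-1}N)(AM^{-1})=g^{-1}(e-e')M^{-1},
\]
and $AM^{-1}\in\mathcal R_I$. So the pair $(N',T)$ found in step~2 for $(x,Z')$ satisfies
\[
\|x-N'T\|_{Z'}\le(1+O(\kappa))\|e\|_Z+O(\kappa)\bar\lambda.
\]
Transforming back gives a bound of the same form on $\|W_IY-gN'TM\|_Z$. Square it, use $\|e\|_Z^2\le\|Ze\|^2+\kappa\bar\lambda^2\le2\bar\lambda^2$, and take $T'=(ZgN')TM$.
\end{proof}

Let $Y_0\in\C^{K\times D}$ and $Z_\star\in\C^{D\times K}$ both equal $|1\rangle\langle1|$. The tensor $\widehat v:=Z_\star W_{[n]}Y_0$ has $(1,1)$ entry $v$ and all other entries zero. For a set $\mathcal F$ of chains on $[n]$, closed under scaling, let
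\[
\val(\mathcal F):=\sup\{|\langle T,\widehat v\rangle|^2:T\in\mathcal F,\ \|T\|\le1\}=\|v\|^2-\inf_{T\in\mathcal F}\|\widehat v-T\|^2.
\]
The set of all chains has value $\|v\|_{\mathrm{MPS}(D)}^2$.

\begin{lemma}\label{lem:level}
If $I_1,\dots,I_p$ are the dyadic intervals of one length, from left to right, then
\[
\val(\mathcal F_{I_p}\cdots\mathcal F_{I_1})\ge\val(\mathcal R_{I_p}\cdots\mathcal R_{I_1})-C\kappa L.
\]
\end{lemma}

\begin{proof}
Let $T=T_p\cdots T_1$ with $T_j\in\mathcal R_{I_j}$ and $\|T\|\le1$.

\emph{Forward sweep.} Put $H_0=I$, $H_j=(\sum_sT_j^sH_{j-1}^2T_j^{s\dagger})^{1/2}$ and $A_j=H_j^+T_jH_{j-1}$, where $+$ denotes the pseudoinverse. Then $A_j\in\mathcal R_{I_j}$, the matrix $\sum_sA_j^sA_j^{s\dagger}$ is a projector, $T=H_pA_p\cdots A_1$, and $\|H_p\|=\|T\|$. Define
\[
Y_j:=\sum_sW_{I_j}^sY_{j-1}A_j^{s\dagger},\qquad e_j:=W_{I_j}Y_{j-1}-Y_jA_j,\qquad G_j:=Y_jY_j^\dagger.
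\]
We have $|\langle T,\widehat v\rangle|=|\tr(Z_\star Y_pH_p)|\le\|Z_\star Y_p\|$. When the matrices of a tensor are placed side by side, $Y_jA_j$ is the projection of the rows of $W_{I_j}Y_{j-1}$ onto the row space of $A_j$. Therefore
\begin{equation}\label{eq:split}
\E_{I_j}(G_{j-1})=G_j+\Lambda_j,\qquad\Lambda_j:=\sum_se_j^se_j^{s\dagger}.
\end{equation}
Taking traces shows that the numbers $\ell_j:=\|e_j\|^2$ sum to at most one, and that $\|Y_j\|\le1$.

\emph{The budget.} Write $\sigma^{(j)}$ for the reference state after $I_j$. By \eqref{eq:split},
\[
\sum_j\Delta_{I_j}(G_{j-1})=S(G_0\|\sigma_0)-S(G_p\|\sigma_n)+\sum_j\bigl[S(G_j\|\sigma^{(j)})-S(G_j+\Lambda_j\|\sigma^{(j)})\bigr].
\]
The first term is $\log K$. Operator monotonicity of the logarithm bounds the $j$th bracket by $-S(\Lambda_j\|\sigma^{(j)})$. For any state $\sigma$ and any $\Lambda\succeq0$ of trace $\ell$, we have $-S(\Lambda\|\sigma)\le\ell\log(1/\ell)$. This is at most $1/2$, and also at most $\ell\log n+1/(2n)$. Hence
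\begin{equation}\label{eq:budget}
\sum_j\Delta_{I_j}(G_{j-1})\le\log K+\tfrac12+\log n+\tfrac12=L.
\end{equation}

\emph{Backward sweep.} Start with $Z_p=Z_\star$. Given a contraction $Z_j$, let $u_j=Z_jW_{I_j}Y_{j-1}$. By \eqref{eq:split}, $\|u_j\|^2=\|Z_jY_j\|^2+\|Z_je_j\|^2$. Take $T_j'\in\mathcal F_{I_j}$ from Lemma~\ref{lem:replace}, and put
\[
B_j:=T_j'\Bigl(\bigl(\textstyle\sum_sT_j'^{s\dagger}T_j'^s\bigr)^{1/2}\Bigr)^+\in\mathcal F_{I_j},\qquad
Z_{j-1}:=\sum_sB_j^{s\dagger}Z_jW_{I_j}^s.
\]
When the matrices of a tensor are stacked vertically, $B_j$ is a partial isometry with the same range as $T_j'$. So $Z_{j-1}$ is a contraction, and
\[
\|Z_{j-1}Y_{j-1}\|^2\ge\|u_j\|^2-\|u_j-T_j'\|^2\ge\|Z_jY_j\|^2-C\kappa\Bigl(\ell_j+\Delta_{I_j}(G_{j-1})+\frac1n\Bigr).
\]
Summing and using \eqref{eq:budget}, the matrix $M:=Z_0Y_0$ satisfies $\|M\|^2\ge|\langle T,\widehat v\rangle|^2-C\kappa L$. If $M\ne0$, the chain $B_p\cdots B_1M/\|M\|$ lies in $\mathcal F_{I_p}\cdots\mathcal F_{I_1}$, has norm at most one, and has overlap $\|M\|$ with $\widehat v$. In either case the value of this set is at least $\|M\|^2$.
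\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimizer}]
At the lowest level, the product of the sets $\mathcal R_I$ contains all chains. At each higher level it equals the product of the sets $\mathcal F_I$ one level below. Applying Lemma~\ref{lem:level} at all $1+\log_2n$ levels gives
\[
\val(\mathcal F_{[n]})\ge\|v\|_{\mathrm{MPS}(D)}^2-C\kappa L^2\ge\|v\|_{\mathrm{MPS}(D)}^2-\eta/4.
\]
Minimize $\|\widehat v-M'TM\|^2$ over $T\in\mathcal S_{[n]}$ and $M,M'$, to within $\eta/4$. Return the normalized $(1,1)$ entry of the result, or any product state if that entry vanishes. This is an $(\eta/2)$-optimizer.

Each list has at most $|\mathcal X_I||\mathcal Z|=(K\log n/\eta)^{O(KD)}$ members. At a single site, step~2 asks for a best rank-$D$ approximation of $(Z^\dagger Z+\kappa I)^{1/2}x$, with the matrices placed side by side. A singular value decomposition solves this in time polynomial in $d$. On a longer interval, we enumerate $T'\in\mathcal S_{I'}$ and $T''\in\mathcal S_{I''}$ and minimize $\|x-NT''M'T'M\|_Z^2$ over $N,M',M$. This is a polynomial of degree six in $O(KD)$ real variables, whose coefficients come from transfer matrix contractions, so Fact~\ref{fact:real} applies. The final minimization is of the same kind.

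Bit lengths do not grow from level to level. Before storing $T$, we bring the fitted product $NT$ to canonical form and round it to accuracy $\kappa/\sqrt n$, which takes $O(\log(ndK/\eta))$ bits per entry. The rounded $T$ is still a chain. Lemma~\ref{lem:replace} uses only the quality of the fit, and this rounding is absorbed in its $O(\kappa)\bar\lambda$ term. There are fewer than $2n$ intervals, so the runtime is as stated.
\end{proof}

\section{Hard Instances}\label{app:lower}

Fix an integer $R\ge1$. Write $\tau=\tr/R$, and $|X|^2=\tau(X^\dagger X)$ for a matrix $X$ with $R$ columns. For an $R\times R$ matrix $S$, let $|S\rangle=R^{-1/2}\sum_{i,j}S_{ij}|i\rangle|j\rangle$. A \emph{reflection} is a Hermitian unitary on $\C^R$. No constant in this appendix depends on $R$.

\subsection{A gadget whose optima are reflections}

Let $\sigma_0=I,\sigma_x,\sigma_y,\sigma_z$ now denote the Pauli matrices, and put $\zeta=24/25$ and $\zeta'=7/25$. The two-qubit operator
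\[
\varrho:=\tfrac14\Bigl(I+\tfrac\zeta2(\sigma_z\otimes I+I\otimes\sigma_z)+\tfrac34\sigma_x\otimes\sigma_x+\tfrac14\sigma_z\otimes\sigma_z\Bigr)
\]
is a state, because the two parity blocks of $4\varrho$ have positive trace and determinants $1-\zeta^2$ and $0$. Let $\omega\in\C^2\otimes\C^4\otimes\C^2$ purify it, with the purifying system in the middle. Our gadget is
\[
\phi:=\omega\otimes|I\rangle,
\]
viewed as a state of three sites, with the index $i$ on the first site and $j$ on the third.

Let $\pi_\pm=\frac12(I+\zeta\sigma_z\pm\zeta'\sigma_x)$ and $\omega_\pm=(\pi_\pm\otimes I\otimes\pi_\pm)\omega$. Then
\[
\|\omega_\pm\|^2=\langle\omega|\omega_\pm\rangle=f:=\tfrac7{16}+\tfrac18\zeta^2.
\]
The vectors $\omega_\pm$ are not parallel and have a real inner product. So $\omega_0:=(\omega_++\omega_-)/2$ and $\omega_1:=(\omega_+-\omega_-)/2$ are nonzero and orthogonal. For a reflection $S$, the projector $P_S=\frac12(I+\zeta\sigma_z\otimes I+\zeta'\sigma_x\otimes S)$ has rank $R$. Define
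\begin{equation}\label{eq:phiS}
\phi_S:=(P_S\otimes I\otimes P_{S^T})\phi=\sum_\pm\omega_\pm\otimes\Bigl|\frac{I\pm S}2\Bigr\rangle=\omega_0\otimes|I\rangle+\omega_1\otimes|S\rangle.
\end{equation}
It has bond dimension at most $R$, and $\|\phi_S\|^2=\langle\phi|\phi_S\rangle=f$.

\begin{lemma}\label{lem:gadget}
Let $s\in[0,1]$, let $P,Q$ be projectors of rank at most $(1+s)R$ on the first and third sites, and let $y=(P\otimes I\otimes Q)\phi$. For some reflection $S$,
\[
\|y\|^2+c\|y-\phi_S\|^2\le f+s.
\]
\end{lemma}

\begin{proof}
Write $P=\frac12\sum_\mu\sigma_\mu\otimes p_\mu$ and $Q=\frac12\sum_\mu\sigma_\mu\otimes q_\mu^T$, with Hermitian $p_\mu,q_\mu$. Then $4\|y\|^2=B(p,q)$, where
\[
B(p,q):=\tau\Bigl(p_0q_0+\tfrac\zeta2(p_0q_z+p_zq_0)+\tfrac14p_zq_z+\tfrac34p_xq_x\Bigr).
\]
Since $\zeta<1$, the part of this form in the indices $0,z$ is positive semidefinite. Hence
\begin{equation}\label{eq:polar}
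2B(p,q)\le B(p,p)+B(q,q)-\tfrac34|p_x-q_x|^2.
\end{equation}
Put $a_0=p_0-I$, $a_z=p_z-\zeta I$ and $E_P=\frac12|a_z|^2+\frac34|p_y|^2$. From $0\preceq P\preceq I$, the matrices $a_0,p_x,p_y,p_z$ are contractions. The $\sigma_0$ and $\sigma_z$ components of $P^2=P$ read
\begin{equation}\label{eq:idem}
p_0^2+p_x^2+p_y^2+p_z^2=2p_0,\qquad a_0p_z+p_za_0+\mathrm i[p_x,p_y]=0.
\end{equation}
Their traces eliminate $\tau(p_x^2)$ and give $\tau(p_0p_z)=\tau(p_z)$, so that
\[
B(p,p)=4f+2\tau(a_0)+\tfrac14|a_0|^2-E_P.
\]
The second identity in \eqref{eq:idem} also says $2\zeta a_0=-(a_0a_z+a_za_0)-\mathrm i[p_x,p_y]$. Thus $\zeta|a_0|\le|a_z|+|p_y|$, and Cauchy--Schwarz gives
\[
\tfrac14|a_0|^2\le\frac5{6\zeta^2}E_P\le\tfrac{10}{11}E_P.
\]
The rank bound means $\tau(a_0)\le s$. The same estimates hold for $Q$, since transposition preserves all the traces and norms involved. With \eqref{eq:polar} we obtain
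\begin{equation}\label{eq:growth}
\|y\|^2\le f+\tfrac s2-\tfrac1{88}E,\qquad E:=E_P+E_Q+|p_x-q_x|^2.
\end{equation}

The first identity in \eqref{eq:idem} gives $p_x^2-\zeta'^2I=-a_0^2-p_y^2-2\zeta a_z-a_z^2$, which has norm $O(\sqrt E)$. Let $S$ be the sign of $p_x$, taken to be $+1$ on its kernel. Then $|p_x-\zeta'S|\le|p_x^2-\zeta'^2I|/\zeta'=O(\sqrt E)$. So every Pauli component of $P-P_S$ and of $Q-P_{S^T}$ has norm $O(\sqrt E)$. The marginals of $\phi$ on its end sites are at most $I/R$. Hence $\|y-\phi_S\|^2=O(E)$, and \eqref{eq:growth} completes the proof.
\end{proof}

Place four gadgets in a row to form $\Phi:=\phi^{\otimes4}$ on twelve sites. For four reflections $\bS=(S_1,\dots,S_4)$, let $\Phi_\bS:=\phi_{S_1}\otimes\cdots\otimes\phi_{S_4}$, and put $F:=f^4$.

\begin{lemma}\label{lem:four}
Let $s\in[0,1]$. If $y$ has bond dimension at most $(1+s)R$ and $\langle\Phi|y\rangle=\|y\|^2$, then for some $\bS$,
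\[
\|y\|^2+c\|y-\Phi_\bS\|^2\le F+Cs.
\]
\end{lemma}

\begin{proof}
Let $\dist$ be the sine of the angle between two lines. It is a metric, equal to the operator norm of the difference of their projectors. We show for $k\le4$ that every unit vector $\psi$ on $3k$ sites with this bond bound satisfies
\begin{equation}\label{eq:induct}
|\langle\phi^{\otimes k}|\psi\rangle|^2\le(f+s)^k-c\,\dist(\psi,\phi_{S_1}\otimes\cdots\otimes\phi_{S_k})^2
\end{equation}
for some reflections. We may assume that the overlap is nonzero.

For $k=1$, let $P,Q$ project onto the supports of $\psi$ on the end sites, and let $y_1=(P\otimes I\otimes Q)\phi$. With $\Pi=I-|\psi\rangle\langle\psi|$, we have $|\langle\phi|\psi\rangle|^2=\|y_1\|^2-\|\Pi y_1\|^2$. Also $\sqrt f\dist(\psi,\phi_S)=\|\Pi\phi_S\|\le\|\Pi y_1\|+\|y_1-\phi_S\|$. So Lemma~\ref{lem:gadget} gives \eqref{eq:induct}.

For $k>1$, contract the first three sites of $\psi$ with $\phi$ and normalize, obtaining $x'$. Contract the other sites of $\psi$ with $x'$ and normalize, obtaining $x$. Both inherit the bond bound, and
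\[
|\langle\phi^{\otimes k}|\psi\rangle|^2=|\langle\phi|x\rangle|^2\,|\langle\phi^{\otimes(k-1)}|x'\rangle|^2\,\bigl(1-\dist(\psi,x\otimes x')^2\bigr).
\]
The three factors are at most $f+s$, $(f+s)^{k-1}$ and $1$. The shortfall of their product from $(f+s)^k$ is at least $f^k$ times the shortfall of any one factor. Induction and the triangle inequality give \eqref{eq:induct}.

If $y=0$ the lemma is immediate. Otherwise apply \eqref{eq:induct} to $y/\|y\|$, whose squared overlap with $\Phi$ is $\|y\|^2$. Both $y$ and $\Phi_\bS$ are the projections of $\Phi$ onto the lines they span, so $\|y-\Phi_\bS\|\le\dist(y,\Phi_\bS)$.
\end{proof}

\subsection{The target state}

Let $D=2R+z$ with $z\ge1$. The left half of the chain consists of an end site, called block $0$, followed by blocks $1,\dots,m$ of twelve sites each. The right half is its mirror image.

A \emph{path} assigns to every cut a label from $\{1,\dots,z,\mathsf e,\mathsf w\}$. We allow two kinds. For $k\le z$, the constant path $k$ has label $k$ everywhere. For $0\le a,b\le m$, the path $(a,b)$ has label $\mathsf e$ on the cuts inside left block $a$ and right block $b$, label $\mathsf w$ on the cuts between these blocks, and label $1$ on the others.

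The space of a site is a direct sum, with one summand for each way in which some path labels the cuts next to it. The $\mathsf w$ summand of an end site is $\C^R$. A summand involving $\mathsf e$ is the space of the corresponding site of $\Phi$, where the twelfth site is nearest the middle and its index $j$ is omitted. All other summands are one-dimensional. The local dimension is thus $O(D)$, and padding to a common dimension does not affect the optimum. Any choice of summands on which neighboring sites agree is one of the paths. Let $|k\rangle$ be the product state of the constant path $k$.

A vector on the twelve sites of $\Phi$ becomes a map from $\C^R$ into the left half if we treat the omitted index as the input, multiply by $\sqrt R$, and place the result on the left half of the paths $(a,\cdot)$. The norm of the vector equals $|\cdot|$ of the map. In this way $\Phi$ gives an isometry $J_a$ and $\Phi_\bS$ gives a map $J_a(\bS)$. By \eqref{eq:phiS},
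\begin{equation}\label{eq:flat}
J_a(\bS)^\dagger J_a(\bS)=J_a(\bS)^\dagger J_a=FI.
\end{equation}
The right side does not depend on $\bS$, and this is what lets the blocks choose independently. Let $J_0$ embed $\C^R$ at the end site, on the paths $(0,\cdot)$. Use primes for the right half. For a small constant $\nu\le1/4$, fixed below, and a choice $\bS=(\bS_a)$ of four reflections for each of the $2m$ blocks, put
\[
J:=J_0+\sqrt{\nu/m}\sum_{a=1}^mJ_a,\qquad J(\bS):=J_0+\sqrt{\nu/m}\sum_{a=1}^mJ_a(\bS_a).
\]
Writing vectors as matrices across the middle cut, define
\[
v_0:=R^{-1/2}JJ'^T,\qquad u_\bS:=R^{-1/2}J(\bS)J'(\bS)^T.
\]
Different blocks have orthogonal ranges. So $\|v_0\|=1+\nu$, and \eqref{eq:flat} gives $\|u_\bS\|^2=\langle v_0|u_\bS\rangle=V:=(1+\nu F)^2$. Let $\|w\|_{(3R)}$ be the largest overlap of $w$ with a unit vector of rank at most $3R$ across the middle cut.

\begin{proposition}\label{prop:first}
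Let $w$ be supported on the paths $(a,b)$, with $\|w\|\le1/2$, and let $v:=2\sum_{k\le z}|k\rangle+v_0+w$. Then
\[
0\le\|v\|_{\mathrm{MPS}(D)}^2-4z-V-2\max_\bS\re\langle w|u_\bS\rangle\le C\|w\|_{(3R)}^2.
\]
\end{proposition}

\begin{proof}
The quantity $\|v\|_{\mathrm{MPS}(D)}^2$ is the maximum of
\[
2\re\langle v|\psi\rangle-\|\psi\|^2=\|v\|^2-\|v-\psi\|^2
\]
over unnormalized $\psi$ of bond dimension at most $D$. A vector supported on paths is block diagonal across each cut, with one block for each label, so its rank is the sum of the ranks of the labels. For $2\sum_k|k\rangle+u_\bS$, each numerical label has rank one, and $\mathsf e$ and $\mathsf w$ have rank at most $R$ each. This proves the lower bound. For the upper bound, let $\psi$ be a maximizer.

\emph{Step 1: we may take $\psi$ to be supported on paths.} Let $\Pi_i$ project onto agreement of sites $i$ and $i+1$ about the label of cut $i$. Suppose that $\Pi_1,\dots,\Pi_{i-1}$ fix $\psi$. Let $\mathcal A$ and $\mathcal B$ be the supports of $\psi$ on the sites before $i$ and after $i+1$. Every vector in $\mathcal A\otimes\C^d\otimes\C^d\otimes\mathcal B$ has rank at most $D$ across each cut other than $i$. So any best rank-$D$ approximation, across cut $i$, of the projection $v'$ of $v$ onto this space is again a maximizer.

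The vector $v'$ is fixed by $\Pi_j$ for $j<i-1$, because $\mathcal A$ is. It is fixed by $\Pi_{i-1}$ and $\Pi_i$, because these fix $v$ and commute with the projection; here we use that $\mathcal A$ is a direct sum over the labels of cut $i-1$. Thus $v'$ is block diagonal across cut $i$, and we can truncate its singular value decomposition block by block. The column space of the result lies in that of $v'$, so the result is fixed by $\Pi_1,\dots,\Pi_i$. Repeat for $i=1,\dots,n-1$.

\emph{Step 2: ranks inside the blocks.} Every constant path occurs in $\psi$. Otherwise $\|v-\psi\|\ge2>\|v_0+w\|$, and $2\sum_k|k\rangle$ would be better. So the ranks of $\mathsf e$ and $\mathsf w$ sum to at most $2R$ at every cut.

Let $\psi_0$ be the part of $\psi$ on the paths $(a,b)$. Let $\mathcal L_a$ be the left support, across the middle cut, of its part on the paths $(a,\cdot)$. Define $\mathcal L_b'$ similarly, and define $s\in[0,1]$ by
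\[
(1-s)R=\min\{\dim\mathcal L_0,\dim\mathcal L_0'\}.
\]
At a cut in the left half, the paths $(0,\cdot)$ alone give the label $\mathsf w$ rank at least $\dim\mathcal L_0$. The right half is symmetric. Hence $\mathsf e$ has rank at most $(1+s)R$ at every cut.

Let $Y_a$ be $J_a$ followed by the projection onto $\mathcal L_a$. For a cut inside block $a\ge1$, the vectors of $\mathcal L_a$ are supported, to the left of that cut, within the left support of the label $\mathsf e$. So $Y_a$, read as a vector on twelve sites, satisfies the hypotheses of Lemma~\ref{lem:four}. We obtain $\bS_a$ with
\[
|Y_a|^2+c|Y_a-J_a(\bS_a)|^2\le F+Cs.
\]
Do the same on the right, and put $\epsilon^2:=\frac1m\sum_{a\ge1}|Y_a-J_a(\bS_a)|^2$, with $\epsilon'$ defined likewise.

\emph{Step 3: quadratic growth.} Let $Y=Y_0+\sqrt{\nu/m}\sum_{a\ge1}Y_a$. Then $u:=R^{-1/2}YY'^T$ is the projection of $v_0$ onto $(\bigoplus_a\mathcal L_a)\otimes(\bigoplus_b\mathcal L_b')$, a space containing $\psi_0$. Write
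\[
Y^\dagger Y=(1+\nu F)I-\Omega+\nu\Xi,\qquad\Omega:=I-Y_0^\dagger Y_0,\qquad\Xi:=\frac1m\sum_{a\ge1}(Y_a^\dagger Y_a-FI).
\]
Here $\Omega$ and $\Omega'$ are projectors with $\max\{\tau(\Omega),\tau(\Omega')\}=s$, so $\tau(\Omega\Omega'^T)-\tau(\Omega)-\tau(\Omega')\le-s$. Also $\|\Xi\|_\infty\le1$ and $\tau(\Xi)\le Cs-c\epsilon^2$, and \eqref{eq:flat} gives $|\Xi|\le2\epsilon$. Expanding,
\[
\|u\|^2=\tau\bigl(Y^\dagger Y(Y'^\dagger Y')^T\bigr)\le V-s+C\nu s-c\nu(\epsilon^2+\epsilon'^2)+4\nu^2\epsilon\epsilon',
\]
with $c,C$ independent of $\nu$. Fix $\nu$ so small that the right side is at most $V-c(s+\epsilon^2+\epsilon'^2)$, for a new constant $c$. Since $|Y-J(\bS)|^2=\tau(\Omega)+\nu\epsilon^2$ and all these maps have bounded operator norm, $\|u-u_\bS\|^2=O(s+\epsilon^2+\epsilon'^2)$. Therefore
\[
2\re\langle v_0|\psi_0\rangle-\|\psi_0\|^2=\|u\|^2-\|\psi_0-u\|^2\le V-c\|\psi_0-u_\bS\|^2.
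\]

The vector $\psi_0-u_\bS$ has rank at most $3R$ across the middle cut, and the constant paths contribute at most $4z$ to the objective. With $r=\|\psi_0-u_\bS\|$, the objective is at most
\[
4z+V+2\re\langle w|u_\bS\rangle+2r\|w\|_{(3R)}-cr^2.
\]
Maximizing over $r$ proves the upper bound.
\end{proof}

\subsection{Choosing the perturbation}

From now on we parametrize the right half by the transposes of its reflections, and write $S_a$ for the fourth reflection of block $a$.

\begin{lemma}\label{lem:program}
Take a bipartite multigraph of bounded degree between the $m$ left and $m$ right blocks, with a Hermitian contraction $B_e$ on each edge. For each block $a$, let $\pen_a(\bS_a)$ be a polynomial that is affine in the entries of each of its four arguments, with coefficients of modulus at most $\Theta\ge1$. One can compute $w$, supported on the paths $(a,b)$, such that
\[
\langle w|u_\bS\rangle=m^{-3/2}\Bigl(c_1\sum_{e=(a,b)}\tau(B_eS_aS_b)-\sum_a\pen_a(\bS_a)\Bigr)
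\]
for a constant $c_1>0$, and such that $\|w\|-\frac14$ and $\|w\|_{(3R)}$ are both at most $C\Theta R^C/\sqrt m$.
\end{lemma}

\begin{proof}
On the path $(a,0)$, the vector $u_\bS$ equals $\sqrt{\nu/m}\,\Phi_{\bS_a}$, with the omitted index on the right end site. The paths $(0,b)$ are symmetric. By \eqref{eq:phiS}, the constant $1$ and every entry of $S$ are linear functionals of $\phi_S$ with norm $O(\sqrt R)$. So $\pen_a(\bS_a)=\langle\xi_a|\Phi_{\bS_a}\rangle$ for some $\xi_a$ with $\|\xi_a\|\le C\Theta R^C$. Put $-\xi_a/(m\sqrt\nu)$ on the corresponding path. The sum $w_1$ of these orthogonal vectors gives the penalty term, and $\|w_1\|\le C\Theta R^C/\sqrt m$.

Now consider a path $(a,b)$ with $a,b\ge1$. Let $\chi$ be the unit vector that, in both blocks, is proportional to $\omega_0\otimes|I\rangle$ on the first three gadgets and to $\omega_1$ on the fourth. Contracting $u_\bS$ with $\chi$ leaves a positive constant times $m^{-1}|S_aS_b\rangle$, on the indices $i$ of the two fourth gadgets. For each edge, put $c\,m^{-1/2}\chi\otimes|B_e\rangle$ on its path, and call the sum $w_2$. It gives the edge term, and $\|w_2\|\le1/4$ for small $c$. Across the middle cut, $w_2$ consists of blocks $cB_e/\sqrt{mR}$, with boundedly many in each row and column. Its operator norm is thus $O(1/\sqrt{mR})$, and $\|w_2\|_{(3R)}=O(1/\sqrt m)$. Take $w=w_1+w_2$.
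\end{proof}

\subsection{Encoding a formula}

\begin{fact}[\cite{BS08,Din07,PY91}]\label{fact:pcp}
In polynomial time, a 3CNF formula with $N$ clauses can be converted into one with $N_1$ clauses, where $N\le N_1\le N\log^{O(1)}N$ and each variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. Otherwise every assignment violates at least $cN_1$ clauses. One can also produce a graph of bounded degree and size $\Theta(N_1)$, and a number $k$, such that the maximum cut is at least $k$ in the first case and at most $k-cN_1$ in the second.
\end{fact}

\begin{lemma}\label{lem:route}
For $C\le\ell\le N$, one can construct in polynomial time a bipartite multigraph with $m=\Theta(N_1\log N/\ell)$ nodes on each side, and a proper coloring of its edges with four colors, having the following structure. Each node holds a string in $\{\pm1\}^\ell$ for each incident edge. It imposes a satisfiable system of $O(\ell)$ equations of degree at most two, each on $O(1)$ of its bits and with bounded integer coefficients. If the formula is satisfiable, all these systems can be solved so that the two strings on every edge agree. Otherwise, any solutions disagree in at least $cN_1$ positions in total.
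\end{lemma}

\begin{proof}
Start from Fact~\ref{fact:pcp}. Replace a clause on the $0/1$ literals $x_1,x_2,x_3$ by the equations $y=(1-x_1)(1-x_2)$ and $y(1-x_3)=0$, with a new variable $y$. Pass to $\pm1$ variables and clear denominators. Call each occurrence of a variable in an equation a \emph{slot}. After adding dummy slots, distribute the slots among $2^k=O(N_1/\ell)$ buckets of size $\ell$, with $k\ge2$, in two ways. The first keeps the slots of each equation together, and the second keeps the slots of each variable together.

The slots form an $\ell$-regular bipartite multigraph between the two sets of buckets. By K\H onig's theorem it splits into $\ell$ perfect matchings. Route each matching through the Bene\v s network~\cite{Ben65}, which realizes any permutation of $2^k$ wires with $2k-1$ layers of $2^{k-1}$ two-wire switches. Every wire then carries $\ell$ slots.

The nodes are the switches, and the edges are the wires between consecutive layers. Nodes in the first layer impose the equations. Nodes in the last layer require the slots of each variable to agree. The others require each slot to leave with the value it arrived with. This graph is bipartite with degree at most four, so it has a proper four-coloring of its edges. Add isolated nodes to reach $m$ on each side.

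A satisfying assignment gives solutions with no disagreement. Conversely, the last layer defines an assignment, and a clause that it violates has a slot that changes value across some edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
First suppose that $D$ exceeds a large constant. Let $R=8\beta$ be the largest multiple of $8$ with $2R<D$, so that $1\le z\le16$. Apply Lemma~\ref{lem:route} with $\ell=\beta^2$, and identify its nodes with the blocks.

\emph{Reading bits from a reflection.} Split $\C^R$ into four copies of $\C^\beta\oplus\C^\beta$, one for each color. For an edge $e$, let $B_e$ project onto the copy of its color, and let $A_e(S)$ be the upper right $\beta\times\beta$ block of $S$ within that copy. Draw a uniformly random sign matrix $\mu_e\in\{\pm1\}^{\beta\times\beta}$, and put
\[
x_e(S):=\lambda^{-1}\mu_e\circ\re A_e(S),\qquad\lambda:=\frac1{C\sqrt{\beta\log N}},
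\]
where the product and the real part are entrywise. For Hermitian $S$ this is linear in the entries of $S$.

\emph{Penalties.} Substitute these expressions into the equations of node $a$, and into the equations $x^2-1=0$ for its bits. Write the resulting vector of left sides as $g_a(S,S)$, where $g_a$ is real on Hermitian matrices and affine in each argument. For reflections $T_1,\dots,T_4$, define
\[
\pen_a(T_1,\dots,T_4):=\bigl\langle g_a(T_1,T_2),g_a(T_3,T_4)\bigr\rangle+3\Lambda^2r^2,\qquad
r^2:=\sum_{k\le3}\bigl(2-2\tau(T_kT_4)\bigr).
\]
Note that $r^2=\sum_k|T_k-T_4|^2$. We choose $\Lambda=(R\log N)^{O(1)}$ so that $g_a(T_1,T_2)$ and $g_a(T_3,T_4)$ are always within $\Lambda r$ of $g:=g_a(T_4,T_4)$. Then
\begin{equation}\label{eq:pen}
\pen_a\ge\|g\|^2-2\Lambda r\|g\|+2\Lambda^2r^2\ge\tfrac12\|g\|^2.
\end{equation}
Apply Lemma~\ref{lem:program} with $\Theta=(R\log N)^{O(1)}$. Since $\re\tau(B_eS_aS_b)=\frac14-\frac12|(S_a-S_b)B_e|^2$, the quantity $\re\langle w|u_\bS\rangle$ equals a known number minus $m^{-3/2}\Gamma(\bS)$, where
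\[
\Gamma(\bS):=\frac{c_1}2\sum_{e=(a,b)}|(S_a-S_b)B_e|^2+\sum_a\pen_a(\bS_a)\ge0.
\]

\emph{Satisfiable formulas.} Fix strings $x_e$ that solve all the systems. Each $\mu_e\circ x_e$ has independent uniform signs, so its operator norm exceeds $C(\sqrt\beta+y)$ with probability at most $2\exp(-y^2)$~\cite[Theorem 4.4.5]{Ver18}. With probability at least $9/10$, all the matrices $A=\lambda\mu_e\circ x_e$ are therefore contractions. Let $S_a$ be the direct sum, over the four colors, of the reflections
\[
\begin{pmatrix}(I-AA^T)^{1/2}&A\\A^T&-(I-A^TA)^{1/2}\end{pmatrix},
\]
with $A=0$ for a color not used at $a$. Taking all four reflections of block $a$ equal to $S_a$ gives $\Gamma(\bS)=0$.

\emph{Unsatisfiable formulas.} Fix any $\bS$, and call a node \emph{good} if $\|g_a(S_a,S_a)\|\le c_0$, for a small constant $c_0$. At a good node, every entry of $x_e(S_a)$ is within $c_0$ of its sign. These signs solve the system of the node, since each equation takes an integer value of size $O(c_0)$ on them. Give every other node an arbitrary solution of its system. There are now at least $cN_1$ disagreements. A node that is not good touches at most $4\ell$ of them and contributes at least $c_0^2/2$ to $\Gamma$, by \eqref{eq:pen}. A disagreement between two good nodes contributes at least $c_1\lambda^2/(2R)=\Omega(1/(\ell\log N))$. Hence
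\[
\Gamma(\bS)=\Omega\Bigl(\frac{N_1}{\ell\log N}\Bigr)=\Omega\Bigl(\frac m{\log^2N}\Bigr).
\]

\emph{The gap.} The two cases thus differ in $\max_\bS\re\langle w|u_\bS\rangle$ by $\Omega(m^{-1/2}/\log^2N)$. The error term in Proposition~\ref{prop:first} is $(D\log N)^{O(1)}/m$, and $m=\Theta(N_1\log N/D^2)$. If $D\le N^c$ for a small enough $c$, then this error is of lower order than the gap, and $\|w\|\le1/2$. Since $\|v\|=\Theta(1)$, normalizing $v$ leaves a gap of at least $D/(\sqrt N\log^{O(1)}N)$ at a known threshold. The vector $v$ is supported on $O(m^2)$ paths, each of dimension $R^{O(1)}$. Its amplitudes can be computed to any inverse polynomial accuracy in polynomial time, which is enough to preserve the gap.

\emph{Small bond dimension.} If $D\ge3$ is bounded by a constant, take $R=1$ and $z=D-2$, so that reflections are signs. Use the graph in Fact~\ref{fact:pcp}. Make its vertices left blocks and its edges right blocks, and pad to $m=\Theta(N_1)$. Join each right block $b=\{a,a'\}$ to $a$ with $B_e=1$ and to $a'$ with $B_e=-1$, and use no penalties. The maximum of $\sum_bS_b(S_a-S_{a'})$ is twice the maximum cut. Lemma~\ref{lem:program} and Proposition~\ref{prop:first} then give a gap $\Omega(m^{-1/2})$ with error $O(1/m)$, as required.
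\end{proof}

\end{document}
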